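# ONE NOISE CHANNEL MAKES LAPLACE-TRANSFORM NETWORKS UNIVERSAL ON DIFFUSION-PRECOMPACT FAMILIES OF UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral networks with Laplace transform filters are known to be transferable between graphs on which heat diffuses similarly. We prove a converse. Consider all undirected weighted graphs, of any size, with a common bound on the feature norm and on the heat kernel at time one. On this class, a graph-level or node-level function is transferable if and only if it can be approximated, uniformly and with high probability, by two-layer Laplace-transform networks with a mean readout and one extra input channel of white noise. A single draw of the noise suffices. With suitably coloured noise, the equivalence holds on every family that is totally bounded in diffusion distance, and on no other. For one-layer networks no fixed number of noise channels suffices on all these classes, and the usual i.i.d. random features fail at every depth. The proof rests on a zero-one law showing that one noise sample and two diffusion steps resolve every limit of graphs. The theorem is qualitative and gives no bound on the width.

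## 1 INTRODUCTION

A graph is often just one of many descriptions of an object. A surface can be meshed at any resolution, and a molecule can be described by atoms or by groups of atoms. A graph neural network should give similar answers on all such descriptions. This property is called *transferability*.

Most results on it concern large graphs that approximate a metric measure space, a graphon or a graphop (Levie et al., 2021; Ruiz et al., 2020; Le & Jegelka, 2023). Anonymous (n.d.), the starting point of this paper, instead calls two graphs similar when their heat flows are close. That work shows that networks transfer between such graphs if their filters are Laplace transforms vanishing at infinity. Koke et al. (2026) extend the construction to message passing and show that standard architectures lack this continuity.

These results do not say what is lost by adopting the architecture. Constant models are transferable too. For Laplace-transform networks the loss is substantial: diffusion fixes constants, so on graphs with constant features they return the same output whatever the edges are. We therefore ask whether one architecture can be transferable and also express *every* transferable function.

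For graphs of bounded size, expressivity is usually restored by random node features, which act as identifiers (Abboud et al., 2021; Sato et al., 2021). That mechanism is unavailable across resolutions. A transferable model cannot rely on telling individual nodes apart, and independent features average out as a graph is refined.

**Contributions:** We show that one random number per node is nevertheless enough, if its variance is the inverse of the node weight. Throughout, graphs are undirected and features have norm at most one.

- On the class of all graphs with a given heat kernel bound, the transferable functions are exactly the uniform limits in probability of two-layer networks with this noise channel (Theorem 4.3). With coloured noise, this extends to every totally bounded family. It covers node-level and graph-level tasks, and manifolds as well as graphs.
- The main step is a cyclicity theorem. For an injective, compact, positive contraction on $L^2$, the two-layer features of one Gaussian sample almost surely span the whole space (Theorem 4.2).
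- The second layer, the scaling of the noise and total boundedness are each needed, in the senses made precise in Theorem 5.1.

**Caveat:** We do not bound the width or the number of filter taps in terms of the accuracy, and we make no claim about training. The intertwining operators we allow are those induced by couplings of the node weights. Directed graphs are not treated.

## 2 BACKGROUND: LAPLACE-TRANSFORM NETWORKS WITH A NOISE CHANNEL

### 2.1 Graphs and Diffusion Spaces

**Graphs:** A graph has a finite node set $V$, symmetric edge weights $A_{xy}\ge0$ and node weights $\mu_x>0$ summing to one. Its Laplacian is $L=M^{-1}(D-A)$, with $M=\operatorname{diag}(\mu)$ and $D$ the degree matrix. Norms of signals are taken in $L^2(\mu)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

We treat graphs together with the objects they discretize. An operator is *Markov* if it preserves positivity and fixes constants.

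**Definition 2.1.** A **diffusion space** $G=(V,\mu,L,X)$ consists of a standard Borel probability space $(V,\mu)$, a self-adjoint operator $L\ge0$ on $L^2(\mu)$ such that $e^{-tL}$ is compact and Markov for all $t>0$, and features $X\in L^2(\mu;\mathbb R^F)$ with $\|X\|\le1$.

Graphs and closed Riemannian manifolds are examples. The dimension $F$ is fixed. We write $S=e^{-L}$, with eigenvalues $1=s_1\ge s_2\ge\dots>0$ and orthonormal eigenbasis $(\phi_i)$.

**Bounded heat kernels:** Let $\mathcal G_B$ be the class of diffusion spaces with
$$\sum_i s_i\phi_i(x)^2\le B\quad\text{for almost every }x.$$
For a graph this reads $(e^{-L})_{xx}\le B\mu_x$. It places no bound on the number of nodes or the edge weights. On $\mathcal G_B$ we have $\operatorname{tr}S\le B$, and the kernel $p(x,y)=\sum_i s_i\phi_i(x)\phi_i(y)$ of $S$ takes values in $[0,B]$.

### 2.2 The Noise Channel

**White noise:** On a graph we set
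$$\xi_x=g_x/\sqrt{\mu_x},$$
with independent standard Gaussians $g_x$. This scaling is consistent under coarse-graining: the $\mu$-average of $\xi$ over a cluster $R$ has variance $1/\mu(R)$. In general, white noise is the formal series $\omega=\sum_i g_i\phi_i$, whose law does not depend on the orthonormal basis used.

**Coloured noise:** When heat traces are not bounded, we use
$$\xi=K\omega,\qquad K=\sum_{n\ge1}2^{-n}\frac{\kappa_n(S)}{\|\kappa_n(S)\|_{\rm HS}},\qquad \kappa_n(s)=\max\{s-2^{-n},0\}.\tag{1}$$

We call the noise **admissible** for a family $\mathcal F$ if it is coloured, or if it is white and $\sup_{\mathcal F}\operatorname{tr}S<\infty$. Networks only see the filtered noise
$$u:=S\xi=C\omega=\sum_i c_ig_i\phi_i,$$
where $C=S$ or $C=SK$. For admissible noise all $c_i$ are positive, and $\mathbb E\|u\|^2=\|C\|_{\rm HS}^2$ is bounded on $\mathcal F$.

### 2.3 Two-Layer Networks

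We use the exponential filter basis $S^k=e^{-kL}$ of Anonymous (n.d.) and the ReLU activation $\rho$:
$$H^1=\rho\Big(\sum_{k=1}^mS^k[X,\xi]\,W^1_k+b^1\Big),\quad H^2=\rho\Big(\sum_{k=1}^mS^kH^1W^2_k+b^2\Big),\quad \Omega=\int H^2\,d\mu .\tag{2}$$
A **graph-level network** returns $\Phi(G,\xi)=\mathrm{MLP}(\Omega)$. A **node-level network** returns the signal $x\mapsto\mathrm{MLP}(H^2(x),\Omega)$. Here MLP is a ReLU perceptron. The number of taps $m$ and the widths are arbitrary but finite, and no parameter depends on $G$.

## 3 WHICH FUNCTIONS SHOULD A TRANSFERABLE MODEL EXPRESS?

### 3.1 Diffusion Distance without a given Intertwiner

Let $\pi$ be a coupling of the measures of $G$ and $\tilde G$. Let $U,\tilde U$ be the isometries that pull signals back to $L^2(\pi)$. We write $f^\pi=Uf$ and $S^\pi=USU^*$, and likewise for $\tilde G$.

**Definition 3.1.** The **diffusion distance** is $d(G,\tilde G)=\inf_\pi\operatorname{cost}(\pi)$, where
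$$\operatorname{cost}(\pi)=\|S^\pi-\tilde S^\pi\|+\|(SX)^\pi-(\tilde S\tilde X)^\pi\| .$$

For a graph and a coarse-graining of it, coupled in the obvious way, the first term is $\|e^{-L}-J^\uparrow e^{-\underline L}J^\downarrow\|$. Here $J^\downarrow$ averages over clusters and $J^\uparrow$ copies values back. In general a coupling induces the intertwiner $J=\tilde U^*U$, and Anonymous (n.d.) measures similarity by
$$\eta(t)=\|e^{-tL}-J^*e^{-t\tilde L}J\|.$$
Let $\tilde\eta(t)$ be the same quantity with the two spaces exchanged. Appendix B proves the following.

**Proposition 3.2.**

1. Along any sequence of pairs and couplings, $\|S^\pi-\tilde S^\pi\|\to0$ if and only if $\eta(t),\tilde\eta(t)\to0$ for every $t>0$.
2. $d$ is a pseudometric. Two finite graphs have distance zero only if they are isomorphic, weights and features included.
3. The class of all diffusion spaces is separable, and each $\mathcal G_B$ is totally bounded.

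### 3.2 Transferable Targets

A *target* on a family $\mathcal F$ assigns a signal $T(G)\in L^2(\mu;\mathbb R^{F'})$ to each $G\in\mathcal F$. It is *graph-level* if each $T(G)$ is constant.

**Definition 3.3.** A target is **transferable** if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $G,\tilde G\in\mathcal F$ and all couplings $\pi$,
$$\operatorname{cost}(\pi)\le\delta\ \Longrightarrow\ \|T(G)^\pi-T(\tilde G)^\pi\|\le\varepsilon .$$

At the graph level this is uniform continuity in $d$. Examples are the eigenvalues $s_k$ and the distance to any fixed graph. By Proposition 3.2, transferable targets separate all non-isomorphic graphs. Hence no architecture limited by a fixed level of the Weisfeiler–Leman hierarchy can approximate them on every $\mathcal G_B$ (Cai et al., 1992).

## 4 ESTABLISHING UNIVERSALITY

### 4.1 Noise Preserves Transferability

One white noise on $L^2(\pi)$ induces white noises on both coupled spaces. After filtering, these are close.

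**Proposition 4.1.** Let $\mathcal F$ be totally bounded and the noise admissible. For each network $\Phi$ there is a function $e_\Phi$, with $e_\Phi(\delta)\to0$ as $\delta\to0$, with the following property. For every coupling $\pi$ of $G,\tilde G\in\mathcal F$, the noises can be drawn jointly so that
$$\mathbb E\|\Phi(G,\xi)^\pi-\Phi(\tilde G,\tilde\xi)^\pi\|\le e_\Phi(\operatorname{cost}(\pi)).$$
For white noise on $\mathcal G_B$ one may take $e_\Phi(\delta)=c_\Phi\sqrt{B\delta}$.

The proof is in Appendix C.

### 4.2 A Single Sample Resolves the Whole Space

On a finite graph, $u$ almost surely takes distinct values at distinct nodes. This says little about fine graphs, since a smooth function on a surface is constant along curves. Further linear filtering produces only one direction in each eigenspace, and eigenspaces can be large. The following theorem shows that a nonlinearity and a second filtering step recover all missing directions.

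**Theorem 4.2.** Let $(V,\mu)$ be a probability space and $S$ an injective, compact, positive semidefinite contraction on $L^2(\mu)$, with orthonormal eigenbasis $(\phi_i)$. Let $u=\sum_ic_ig_i\phi_i$, with independent standard Gaussians $g_i$, $c_i>0$ and $\sum_i c_i^2<\infty$. Then almost surely the functions
$$S^k\rho\big(q(S)u+b\big),\qquad k\ge1,\quad q\in\mathbb Q[s],\quad b\in\mathbb Q,$$
span a dense subspace of $L^2(\mu)$.

We prove this in Appendix D. The idea is to look at the part of a fixed eigenspace that can be generated from arbitrarily high frequencies of the noise. By Kolmogorov's zero-one law this part is deterministic. Differentiating in the noise coefficients shows that any direction it misses is supported on atoms of $\mu$, and atoms are identified directly by the values of $u$.

Injectivity matters. For the kernel $1+\langle x,y\rangle$ on a sphere, filtered noise is an affine function, and all features at all depths are symmetric about one axis. Limits of *heat* operators never behave like this. All their positive powers are Markov, which forces them to be injective on the $L^2$-space of a $\sigma$-algebra containing their range (Lemma C.2).

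### 4.3 The Network Level

**Theorem 4.3 (Main theorem).** Let $\mathcal F$ be a totally bounded family of diffusion spaces, with admissible noise. For instance, take $\mathcal F\subseteq\mathcal G_B$ with white noise. For a target $T$ on $\mathcal F$, the following are equivalent.

1. $T$ is transferable.
2. For every $\varepsilon>0$ there is a two-layer network (2) with one noise channel such that
$$\mathbb P\big(\|\Phi(G,\xi)-T(G)\|\le\varepsilon\big)\ge1-\varepsilon\qquad\text{for every }G\in\mathcal F .$$

If $T$ is graph-level, the network can be taken graph-level.

The proof is in Appendix E. By compactness, finitely many of the features in Theorem 4.2 suffice for the whole family. Their distribution over the nodes then determines $G$ up to a coupling of small cost, and the readout approximates that distribution.

Two consequences are proved in Appendix F. The first says that networks can measure diffusion similarity without being given an intertwiner.

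**Corollary 4.4.** Under the assumptions of Theorem 4.3, for every $\varepsilon>0$ there is a graph-level network such that, for each pair $G,\tilde G\in\mathcal F$ and independent noises,
$$\Big|\,\|\Phi(G,\xi)-\Phi(\tilde G,\tilde\xi)\|_\infty-d(G,\tilde G)\Big|\le\varepsilon$$
with probability at least $1-\varepsilon$.

The second drops compactness and continuity when accuracy is only required on most inputs.

**Corollary 4.5.** Let $G$ be drawn from any Borel probability distribution on diffusion spaces, and let $T$ be any Borel graph-level target. For every $\varepsilon>0$ there is a graph-level network with coloured noise whose error is at most $\varepsilon$ with probability at least $1-\varepsilon$ over $G$ and $\xi$.

## 5 EXAMPLE SETTINGS AND OPTIMALITY

### 5.1 Settings Covered

**Coarse-graining:** Every graph with $\min_x\mu_x\ge1/B$ lies in $\mathcal G_B$, whatever its edge weights, and so do all its coarse-grainings. One network thus covers the entire process in which clusters become strongly connected and collapse.

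**Manifolds and discretizations:** The regular $N\times N$ grids on the torus of side $2\pi$ have eigenvalues
$$\tfrac{N^2}{\pi^2}\big(\sin^2\tfrac{\pi k_1}N+\sin^2\tfrac{\pi k_2}N\big)\ge\tfrac4{\pi^2}(k_1^2+k_2^2),\qquad |k_1|,|k_2|\le N/2 .$$
By symmetry $p(x,x)=\operatorname{tr}S$, so all these grids lie in one class $\mathcal G_B$. So do all closed manifolds with fixed dimension, a common diameter bound and a common lower bound on Ricci curvature (Bérard et al., 1994). No assumption on eigenvalue multiplicities or symmetries is needed.

**Resolvent filters:** For $a>0$ we have $(I+L)^{-a}=e^{-L'}$ with $L'=a\log(I+L)$. The operators $e^{-tL'}$ are compact, and they are Markov because they are Gamma mixtures of heat operators. Each of $e^{-L},e^{-L'}$ is a continuous function of the other that vanishes at zero, so transferability and total boundedness are unchanged. Applying Theorem 4.3 to $L'$ gives the same result for the resolvent basis. White noise then requires a bound on $\operatorname{tr}(I+L)^{-a}$.

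### 5.2 What Cannot Be Removed

**Theorem 5.1.** In each of the following cases, some transferable graph-level target cannot be approximated in the sense of Theorem 4.3.

1. $\mathcal F=\mathcal G_{2r+3}$, and networks have one convolutional layer and $r$ channels of white noise.
2. $\mathcal F$ consists of the graphs in $\mathcal G_3$. Networks have any number of layers of the form (2), but the noise is absent or i.i.d. over the nodes. Its law may have any dimension, but has finite variance and does not depend on the graph.
3. The noise is admissible, but $\mathcal F$ is not totally bounded.

The proof is in Appendix G.

## 6 CONCLUSION

On totally bounded families of undirected graphs, Laplace transform filters are sufficient for all transferable tasks once one admissible noise channel is added. Two layers are enough, and with a fixed number of channels one layer is not. Rates of approximation remain open, since our proof uses a zero-one law and compactness. So does the directed case, where the eigenspace decomposition is lost.

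## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

Anonymous. Laplace-transform-filters render spectral graph neural networks transferable. Manuscript under double-blind review, n.d.

P. Bérard, G. Besson, S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4, 1994.

J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

T. Eisner, B. Farkas, M. Haase, R. Nagel. *Operator Theoretic Aspects of Ergodic Theory*. Springer, 2015.

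M. Eliasof et al. Graph positional encoding via random feature propagation. *ICML*, 2023.

L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

D. K. Hammond, Y. Gur, C. R. Johnson. Graph diffusion distance. *IEEE GlobalSIP*, 2013.

D. Herbst, S. Jegelka. Higher-order graphon neural networks: Approximation and cut distance. *ICLR*, 2025.

C. Kanatsoulis et al. Learning efficient positional encodings with graph neural networks. *ICLR*, 2025.

A. Kasue, H. Kumura. Spectral convergence of Riemannian manifolds. *Tôhoku Math. J.* 46, 1994.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026. arXiv:2605.31315.

T. Le, S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.

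M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.

F. Mémoli. A spectral notion of Gromov–Wasserstein distance and related methods. *Appl. Comput. Harmon. Anal.* 30, 2011.

R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

T. Pevný, V. Kovařík. Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv preprint, 2019.

L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

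R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

N. Sharp, S. Attaiki, K. Crane, M. Ovsjanikov. DiffusionNet: Discretization agnostic learning on surfaces. *ACM Trans. Graph.* 41, 2022.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

S. Yao, E. Levin, M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

## A FURTHER DISCUSSION OF EXISTING APPROACHES

**Random features:** Abboud et al. (2021) and Gonon et al. (2026) prove universality for graphs with a bounded number of nodes. Nerem et al. (2026) study random features in message passing networks across graph sizes. Propagated noise is used as a positional encoding by Eliasof et al. (2023) and Kanatsoulis et al. (2025). We take the idea of feeding noise into a network from this line of work.

**Universality over all sizes:** Böker et al. (2023) and Amran et al. (2026) obtain universality within the separation power of message passing. Herbst & Jegelka (2025) and Yao et al. (2026) go beyond that limit on graphons, using models of unbounded order. Our networks keep node-wise features and two layers. We know of no earlier theorem that approximates all functions continuous under diffusion similarity.

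**Heat kernel geometry:** Definition 3.1 combines the distance of Hammond et al. (2013) with couplings, as Mémoli (2011) does for manifolds. The compactness argument in Appendix B follows the spectral embeddings of Bérard et al. (1994) and Kasue & Kumura (1994). Networks that alternate heat flow with pointwise maps are used on surfaces by Sharp et al. (2022).

**Tools:** The differentiation step in Appendix D is an elementary case of the locality of the Malliavin derivative (Nualart, 2006). The last step of Appendix E is the usual Stone–Weierstrass argument for mean readouts (Pevný & Kovařík, 2019).

## B PROOF OF PROPOSITION 3.2

We use two standard facts (Villani, 2009). The space $\mathcal P_2(\mathbb R^\ell)$ of probability measures with finite second moment is Polish under the Wasserstein distance $W_2$. Couplings with a common marginal can be glued, conditionally independently over that marginal. In particular, if signals $\Theta,\tilde\Theta$ have laws $\nu,\tilde\nu$, there is a coupling $\pi$ of $\mu,\tilde\mu$ with
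$$\|\Theta^\pi-\tilde\Theta^\pi\|=W_2(\nu,\tilde\nu).\tag{3}$$
We identify a signal $v\in L^2(\mu;\mathbb R^\ell)$ with the operator $a\mapsto a\cdot v$ from $\mathbb R^\ell$ to $L^2(\mu)$. Its operator norm is at most its $L^2$-norm.

*Part 1.* We have $\eta(t)=\|U^*((S^\pi)^t-(\tilde S^\pi)^t)U\|$. Since $s^t$ is a uniform limit of polynomials on $[0,1]$, this gives one implication.

Conversely, suppose $\eta,\tilde\eta\le\delta$ at $t=1,2$. Put $Y=\tilde S^\pi-S^\pi$ and $S'=J^*\tilde SJ$. Then
$$\|YU\|^2=\|J^*\tilde S^2J-S'S-SS'+S^2\|\le3\delta,$$
and likewise $\|Y\tilde U\|^2\le3\delta$. From $Y^2=Y\tilde U\tilde S\tilde U^*-YUSU^*$ we get $\|Y\|^2\le2\sqrt{3\delta}$.

*Part 2.* Both terms of the cost are unchanged by a further pull-back, so gluing gives the triangle inequality.

Now take couplings of two fixed finite graphs with cost tending to zero. Choose a polynomial $q$ with $q(0)=0$ and $q=1$ on the spectra of $S$ and $\tilde S$. Then
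$$UU^*-\tilde U\tilde U^*=q(S^\pi)-q(\tilde S^\pi)\to0.$$
A subsequential limit $J$ of the intertwiners is therefore unitary and Markov. It satisfies $JS=\tilde SJ$ and $JSX=\tilde S\tilde X$. The images of the node indicators under $J$ are nonnegative, orthogonal and sum to $1$, so they are indicators. Since they form a basis, they are indicators of single nodes. Thus $J$ is a bijection of nodes preserving $\mu$, $L$ and $X$.

*Part 3.* Let $\Gamma=(\sqrt{s_i}\phi_i)_{i\le m}$, padded with zeros if necessary. As an operator it is a contraction, and $\|S-\Gamma\Gamma^*\|=s_{m+1}$. If $\nu$ is the law of $(\Gamma,SX)$, then (3) gives
$$d(G,\tilde G)\le s_{m+1}+\tilde s_{m+1}+3W_2(\nu,\tilde\nu).$$
Separability follows from that of $\mathcal P_2$. On $\mathcal G_B$ we have $s_{m+1}\le B/m$, $|\Gamma|\le\sqrt B$ and $|SX|\le B$. The probability measures on a closed ball form a $W_2$-compact set, so $\mathcal G_B$ is totally bounded. ∎

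## C NOISE AND LIMITS

In this appendix $\mathcal F$ is totally bounded and the noise is admissible.

**Lemma C.1.** Uniformly over pairs in $\mathcal F$ and their couplings, $\|C^\pi-\tilde C^\pi\|_{\rm HS}\to0$ as $\|S^\pi-\tilde S^\pi\|\to0$.

*Proof.* For white noise with traces at most $B$, the trace norm of $S^\pi-\tilde S^\pi$ is at most $2B$. Hence
$$\|S^\pi-\tilde S^\pi\|_{\rm HS}^2\le2B\|S^\pi-\tilde S^\pi\|.\tag{4}$$

For coloured noise, fix $n$ and cover $\mathcal F$ by finitely many balls of radius $2^{-n-1}$. Weyl's inequality gives $|s_i-\tilde s_i|\le d(G,\tilde G)$, so the rank of $\kappa_n(S)$ is bounded on $\mathcal F$. By polynomial approximation, $\kappa_n(S)^\pi=\kappa_n(S^\pi)$ is uniformly continuous in $S^\pi$ in operator norm. By the rank bound, the same holds in Hilbert–Schmidt norm. The denominators in (1) are at least $1/2$, and the series converges uniformly. The claim follows for $K$, and hence for $SK$. ∎

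*Proof of Proposition 4.1.* Take one white noise $\omega$ on $L^2(\pi)$, and set $u^\pi=C^\pi\omega$ and $\tilde u^\pi=\tilde C^\pi\omega$. These have the correct laws, and
$$\mathbb E\|u^\pi-\tilde u^\pi\|^2=\|C^\pi-\tilde C^\pi\|_{\rm HS}^2 .$$
Pull-backs commute with pointwise maps, preserve integrals and satisfy $(Sf)^\pi=S^\pi f^\pi$. Both networks may therefore be evaluated on $L^2(\pi)$. All filters are contractions, so the triangle inequality, applied layer by layer, gives
$$\|\Phi(G,\xi)^\pi-\Phi(\tilde G,\tilde\xi)^\pi\|\le c\big[(1+\|u\|)\operatorname{cost}(\pi)+\|u^\pi-\tilde u^\pi\|\big],$$
with $c$ depending only on $\Phi$. Take expectations and apply Lemma C.1. The explicit bound follows from (4), $\mathbb E\|u\|^2\le B$ and $\operatorname{cost}(\pi)\le3$. ∎

**Lemma C.2.** Every sequence in $\mathcal F$ has a subsequence $(G_j)$ that can be pulled back to one probability space so that:

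1. $S_j\to S$ in operator norm, $C_j\to C$ in Hilbert–Schmidt norm, and $S_jX_j$ converges in $L^2$;
2. $S$ is a compact positive semidefinite contraction, and the closure of its range is $L^2(\mathcal A)$ for a sub-$\sigma$-algebra $\mathcal A$;
3. $C\omega=\sum_ic_ig_i\phi_i$ with all $c_i>0$, for an eigenbasis $(\phi_i)$ of $S$ on $L^2(\mathcal A)$.

*Proof.* Choose a subsequence with couplings of $G_j$ and $G_{j+1}$ of cost at most $2^{-j}$. Glue them into a Markov chain, which gives a probability measure on $\prod_jV_j$. The pulled-back $S_j$ and $S_jX_j$ are Cauchy. So are the $C_j$, by Lemma C.1. The limit $C$ is given in terms of $S$ by the same formula as in Section 2.2. It is therefore a positive scalar on each eigenspace of $S$ with nonzero eigenvalue, and zero on $\ker S$.

For each $t>0$, the operator $S^t=\lim_jS_j^t$ is Markov. As $t\downarrow0$, it converges strongly to the orthogonal projection $E$ onto $\overline{\operatorname{ran}}\,S$. Thus $E$ is Markov. If $Ef=f$, then $|f|\le E|f|$, and $\|E|f|\|\le\|f\|$ forces equality. The range of $E$ is therefore a closed vector sublattice containing the constants. Every such subspace has the form $L^2(\mathcal A)$ (Eisner et al., 2015, Chapter 13). ∎

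## D PROOF OF THEOREM 4.2

Let $E_1,E_2,\dots$ be the eigenspaces of the distinct eigenvalues of $S$, with orthogonal projections $\Pi_a$. Each is finite-dimensional, and together they span $L^2(\mu)$. The components $\Pi_au$ are independent. Put
$$u^{(n)}=\sum_{a\ge n}\Pi_au,\qquad E_{<n}=\bigoplus_{a<n}E_a .$$
Split $V$ into at most countably many atoms and an atomless part $V_0$. Let $\mathcal N$ be the closed span in the statement.

**Step 1: Closure properties of $\mathcal N$.** The space $\mathcal N$ is invariant under $S$. It is therefore invariant under each $\Pi_a$, which is a norm limit of polynomials in $S$.

Injectivity gives $(I-(I-S)^k)f\to f$ for all $f$, so $\mathcal N$ contains each $\rho(q(S)u+b)$. As $u^{(n)}$ is a limit of vectors $q(S)u$, it also contains $\rho(u^{(n)}+b)$ for all real $b$. Linear combinations of shifted ReLUs include all compactly supported continuous piecewise linear functions. These are dense in $L^2$ of every finite measure on $\mathbb R$. Hence
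$$h(u^{(n)})\in\mathcal N\quad\text{and}\quad\Pi_ah(u^{(n)})\in\mathcal N\qquad\text{for every bounded Borel }h.\tag{5}$$

**Step 2: Level sets.** Let $\Gamma_n(x)$ be the sequence of values $c_i\phi_i(x)$ over all $i$ with $\phi_i\perp E_{<n}$. It lies in $\ell^2$ for almost every $x$. For such $x$ the series for $u^{(n)}(x)$ converges almost surely. This gives a jointly measurable version of $u^{(n)}$, for which $u^{(n)}(x)-u^{(n)}(y)$ is Gaussian with variance $|\Gamma_n(x)-\Gamma_n(y)|^2$.

The map $\Gamma_n$ cannot be constant on a subset of $V_0$ of positive measure. Otherwise the mean-zero functions supported there would form an infinite-dimensional subspace of $E_{<n}$. So $\Gamma_n(x)\ne\Gamma_n(y)$ for almost every pair in $V_0\times V_0$. By Fubini's theorem, almost surely
$$\text{every level set of every }u^{(n)}\text{ meets }V_0\text{ in a null set.}\tag{6}$$

Now let $R$ be an atom. For almost every $y\notin R$ we have $\Gamma_1(y)\ne\Gamma_1(R)$, since otherwise $1_R$ would not lie in the closed span of the $\phi_i$. Almost surely, therefore, $1_R=1_{\{u=u(R)\}}$ almost everywhere. By (5),
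$$\text{almost surely, }\mathcal N\text{ contains every }L^2\text{-function that vanishes on }V_0.\tag{7}$$
If $\mu(V_0)=0$, this finishes the proof. Otherwise there are infinitely many eigenspaces, and we continue.

**Step 3: The zero-one law.** Fix $a$ and define
$$Z_n=\operatorname{span}\big\{\Pi_a\cos(\theta u^{(k)}),\ \Pi_a\sin(\theta u^{(k)}):\ k\ge n,\ \theta\in\mathbb Q\big\}\subseteq E_a\cap\mathcal N .$$
These subspaces decrease with $n$. As $E_a$ is finite-dimensional, they equal their intersection $Z$ from some random index on.

By Gram–Schmidt, the projection onto $Z_n$ is a measurable function of $(\Pi_ku)_{k\ge n}$. The projection onto $Z$ is thus tail-measurable. By Kolmogorov's zero-one law, $Z$ almost surely equals a deterministic subspace, which we again call $Z$.

Let $\phi\in E_a$ be a fixed vector orthogonal to $Z$. Almost surely $\phi\perp Z_n$ for some $n$. Hence there is a deterministic $n$ for which the event
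$$\mathcal E=\Big\{\int\phi\,e^{\mathrm i\theta u^{(n)}}d\mu=0\ \text{ for all }\theta\in\mathbb Q\Big\}$$
has positive probability.

**Step 4: Differentiating in the noise.** Fix a rational $\theta\ne0$ and a basis vector $\phi_j\perp E_{<n}$. Freeze all Gaussians except $g_j$. The integral in $\mathcal E$ is a continuously differentiable function of $g_j$, with derivative
$$\mathrm i\theta c_j\int\phi\,\phi_j\,e^{\mathrm i\theta u^{(n)}}d\mu .$$
Differentiation under the integral is justified because $\phi\phi_j\in L^1$. Zeros at which the derivative does not vanish are isolated, hence countable, and $g_j$ almost surely avoids them.

Apply this to all the countably many pairs $(\theta,j)$. Almost surely on $\mathcal E$, every $\phi\,e^{\mathrm i\theta u^{(n)}}$ with rational $\theta\neq0$ lies in the complexification of $E_{<n}$. By continuity this holds for all real $\theta$.

Fix such an outcome for which (6) also holds. Let $\sigma$ be the image of the measure $\phi^2\mu$ under $u^{(n)}$. The map $h\mapsto\phi\,h(u^{(n)})$ embeds $L^2(\sigma)$ isometrically into $L^2(\mu)$. By uniqueness of Fourier transforms, the exponentials span a dense subspace of $L^2(\sigma)$. Hence $L^2(\sigma)$ is finite-dimensional, and $\sigma$ has finite support. So $u^{(n)}$ takes only finitely many values on $\{\phi\ne0\}$, up to a null set. By (6), $\phi$ vanishes on $V_0$.

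We have shown that every vector of $E_a\ominus Z$ vanishes on $V_0$. By (7) these vectors almost surely lie in $\mathcal N$, as does $Z$. Thus $E_a\subseteq\mathcal N$ almost surely for each $a$, and $\mathcal N=L^2(\mu)$. ∎

## E PROOF OF THEOREM 4.3

### E.1 Approximable Targets Are Transferable

Let $\varepsilon<1/4$ and take $\Phi$ as in statement 2. If $\operatorname{cost}(\pi)$ is small enough, Proposition 4.1 and Markov's inequality show that the two outputs are $\varepsilon$-close with probability at least $1/2$. With positive probability, both outputs are in addition $\varepsilon$-close to their targets. Hence $\|T(G)^\pi-T(\tilde G)^\pi\|\le3\varepsilon$.

### E.2 Transferable Targets Are Approximable

**Step 1: A finite set of features.** Enumerate the pairs $(q_i,b_i)$ of Theorem 4.2 and put $f_i=\rho(q_i(S)u+b_i)$. For $n\ge1$ define
$$v=(S^kf_i)_{1\le i,k\le n},\qquad z=\big(I-(I-S)^n\big)SX,\qquad \Theta=(v,Sv,z).$$
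Since $u=S\xi$, the functions $f_i$ and $\rho(\pm SX)$ are first-layer units. So every affine function of $\Theta$ is a second-layer pre-activation in (2). Moreover $\|z-SX\|\le1/n$, because $s(1-s)^n\le1/n$ on $[0,1]$.

We measure what $v$ misses by
$$\Delta_n=\|SR_nS\|\in[0,1],\qquad R_n=(I+n\,vv^*)^{-1}.$$
The operators $n\,vv^*$ increase with $n$, so $\Delta_n$ decreases. The number $\Delta_n$ is unchanged by pull-backs and is continuous in $(S,u)$.

**Step 2: Uniformity.** We claim that
$$\sup_{G\in\mathcal F}\mathbb E\,\Delta_n(G)\to0 .\tag{8}$$
If not, there are $\alpha>0$, $n_j\to\infty$ and $G_j\in\mathcal F$ with $\mathbb E\Delta_{n_j}(G_j)\ge\alpha$. Pass to the limit of Lemma C.2, using one white noise for all $j$. Then $u_j\to u$ in mean square. By monotonicity and bounded convergence, the limit satisfies $\mathbb E\Delta_n\ge\alpha$ for every $n$.

On the other hand, Theorem 4.2 applies to $S$ on $L^2(\mathcal A)$. Each coordinate $f$ of $v$ satisfies
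$$\langle f,R_nf\rangle\le\langle f,(I+nff^*)^{-1}f\rangle\le1/n.$$
So $R_n^{1/2}\to0$ strongly on $L^2(\mathcal A)$, almost surely. Since $S$ is compact with range in $L^2(\mathcal A)$, we get $\Delta_n=\|R_n^{1/2}S\|^2\to0$ almost surely. This contradiction proves (8).

For fixed $n$, let $\nu=\Theta_*\mu$ be the law of $\Theta$ over the nodes. It is a random element of $\mathcal P_2(\mathbb R^\ell)$, where $\ell=2n^2+F$. Along any subsequence as in Lemma C.2, the $\Theta_j$ converge in probability in $L^2$, and so the $\nu_j$ converge in probability in $W_2$. The distributions of $\nu$, for $G\in\mathcal F$, are thus relatively compact. By Prokhorov's theorem they are uniformly tight.

**Step 3: The features determine the space.** Given $\varepsilon$, take $\delta$ from Definition 3.3. By Step 2 we can fix $n\ge8/\delta$ and then a compact set $\mathcal K\subset\mathcal P_2(\mathbb R^\ell)$ such that
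$$\mathbb P\big(\sqrt{\Delta_n}\le\delta/4\ \text{ and }\ \nu\in\mathcal K\big)\ge1-\varepsilon\qquad\text{for all }G\in\mathcal F .$$
Call a pair $(G,u)$ *good* if these two conditions hold. By compactness of $\mathcal K$, all good pairs satisfy $\|\Theta\|\le\Lambda$ for some constant $\Lambda$.

Consider the finite-rank operator
$$\hat S=S(I-R_n)=n\,(Sv)\,(I+n\,v^*v)^{-1}v^* .$$
We have $\|S-\hat S\|\le\|SR_n^{1/2}\|=\sqrt{\Delta_n}$. The second expression for $\hat S$ involves only $\Theta$. It commutes with pull-backs and is Lipschitz in $\Theta$ on the ball $\|\Theta\|\le\Lambda$. So for two good pairs and any coupling,
$$\operatorname{cost}(\pi)\le\tfrac\delta2+\tfrac2n+c(n,\Lambda)\,\|\Theta^\pi-\tilde\Theta^\pi\| .$$
With $\gamma=\delta/(4c(n,\Lambda))$, good pairs therefore satisfy
$$\|\Theta^\pi-\tilde\Theta^\pi\|\le\gamma\ \Longrightarrow\ \|T(G)^\pi-T(\tilde G)^\pi\|\le\varepsilon .\tag{9}$$

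**Step 4: Local decoders.** Let $\mathcal K_0\subseteq\mathcal K$ be the closure of the set of laws $\nu$ of good pairs. Fix $\nu_0\in\mathcal K_0$ and a good pair $(G,u)$ with $W_2(\nu,\nu_0)<\gamma/2$. Couple $x\sim\mu$ with $\theta\sim\nu_0$ so that $\|\Theta(x)-\theta\|<\gamma/2$. Set
$$\Psi^0(\theta)=\mathbb E[\,T(G)(x)\mid\theta\,].$$
Choose a bounded Lipschitz function $\Psi$ within $\varepsilon$ of $\Psi^0$ in $L^2(\nu_0)$. For a graph-level target, take $\Psi$ constant. Let $O$ be the open $W_2$-ball about $\nu_0$ of radius $\min\{\gamma/2,\ \varepsilon/(1+\operatorname{Lip}\Psi)\}$.

Let $(\tilde G,\tilde u)$ be any good pair with $\tilde\nu\in O$. Couple $\tilde x\sim\tilde\mu$ with $\theta$ as in (3), making $x$ and $\tilde x$ conditionally independent given $\theta$. Then (9) applies to the law of $(x,\tilde x)$. Conditioning on $(\tilde x,\theta)$ gives $\|\Psi^0(\theta)-T(\tilde G)(\tilde x)\|\le\varepsilon$. Replacing $\Psi^0(\theta)$ first by $\Psi(\theta)$ and then by $\Psi(\tilde\Theta(\tilde x))$ yields
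$$\|\Psi(\tilde\Theta)-T(\tilde G)\|\le3\varepsilon .\tag{10}$$

**Step 5: Assembling the network.** Cover the compact set $\mathcal K_0$ by finitely many such balls $O_j$, with decoders $\Psi_j$. Let $(\chi_j)$ be a subordinate continuous partition of unity. By (10), $\sum_j\chi_j(\nu)\Psi_j(\Theta)$ is within $3\varepsilon$ of $T(G)$ on every good pair.

The moments $\nu\mapsto\int\rho(a\cdot\theta+b)\,d\nu$ are continuous. They determine the law of every projection $a\cdot\theta$, so they separate measures. By the Stone–Weierstrass theorem, we may replace each $\chi_j$ by a polynomial $P_j$ in finitely many moments, at a total extra error of $\varepsilon$.

Let the second layer consist of the corresponding units $\rho(a\cdot\Theta+b)$, together with $\rho(\pm\Theta)$. Then $\Omega$ contains the moments, and $\Theta(x)$ is a linear function of $H^2(x)$. It remains to implement
$$(\theta,\Omega)\mapsto\sum_jP_j(\Omega)\Psi_j(\theta).$$
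This map is continuous. It is bounded while $\Omega$ ranges over the compact set of values arising from $\mathcal K_0$. A ReLU perceptron approximates it within $\varepsilon$ for these $\Omega$ and all $|\theta|\le\Lambda'$ (Leshno et al., 1993). Clip its coordinates at the bound, which does not depend on $\Lambda'$. The nodes with $|\Theta|>\Lambda'$ have mass at most $(\Lambda/\Lambda')^2$, so they contribute at most $\varepsilon$ when $\Lambda'$ is large.

The resulting network has error at most $6\varepsilon$ on every good pair. For graph-level targets it does not use $\theta$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## F PROOFS OF THE COROLLARIES

*Corollary 4.4.* Choose a finite $\varepsilon/4$-net $(G_j)$ in $\mathcal F$ and set $T(G)=(d(G,G_j))_j$. By the triangle inequality,
$$d(G,\tilde G)-\varepsilon/2\le\|T(G)-T(\tilde G)\|_\infty\le d(G,\tilde G).$$
Apply Theorem 4.3 to $T$ with tolerance $\varepsilon/4$. ∎

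*Corollary 4.5.* A convergent sequence is totally bounded, so Proposition 4.1 shows that the law of a network output is weakly continuous in $G$. The joint probability is thus well defined.

On a metric probability space, bounded Lipschitz functions are dense in probability among Borel functions. We may therefore assume that $T$ is Lipschitz. By separability, for each $n\ge1$ finitely many balls of radius $1/n$ carry mass at least $1-2^{-n-1}\varepsilon$. The intersection over $n$ of these finite unions is totally bounded and has mass at least $1-\varepsilon/2$. Apply Theorem 4.3 on it with tolerance $\varepsilon/2$. ∎

## G PROOF OF THEOREM 5.1

*Part 1.* Take $N=2r+3$ nodes of equal weight and $X=0$. Let $E$ be the projection onto constants. For an orthogonal projection $P$ of rank $r+1$ inside $1^\perp$, set
$$L_P=I-E+P/N .$$
This matrix is symmetric, has zero row sums and has nonpositive off-diagonal entries. It is thus the Laplacian of a graph, which lies in $\mathcal G_N$.

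Consider the target
$$T(G)=\Big(\iint p(x,y)^j\,d\mu(x)\,d\mu(y)\Big)_{1\le j\le N^2}.$$
It is transferable on $\mathcal G_N$, by (4) and the bound $0\le p\le N$. Power sums determine the multiset of entries of $e^{-L_P}$, so $T$ determines $P$ up to finitely many choices.

Every $S^k\xi$ is a fixed linear combination of $\xi$, $E\xi$ and $P\xi$. A one-layer output is therefore a function of $(\xi,P\xi)$. Draw $P$ uniformly, independently of $\xi$. If $T$ were approximable, it would be a limit in probability of such functions, and hence almost surely a function of $(\xi,P\xi)$.

However, the columns of $P\xi$ and $(I-E-P)\xi$ almost surely span a $2r$-dimensional $P$-invariant subspace of $1^\perp$. On the complementary plane in $1^\perp$, the projection $P$ has rank one. Rotations of this plane fix $1$, $\xi$ and $P\xi$, so they preserve the conditional law of $P$ given $(\xi,P\xi)$. That law is therefore atomless and cannot be carried by a finite set. This is a contradiction.

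*Part 2.* Take an even number $N$ of nodes of equal weight, $X=0$ and $L=N(I-E)$. Here $E$ averages either over all nodes or separately over two halves. Then $S=E+e^{-N}(I-E)$ and $p(x,x)\le2+Ne^{-N}\le3$. The transferable target $s_2$ equals $e^{-N}$ in the first case and $1$ in the second.

For an i.i.d. channel of variance $\sigma^2$,
$$\mathbb E\|S(\xi-\mathbb E\xi)\|^2=\sigma^2\operatorname{tr}(S^2)/N\to0 .$$
In both cases, a fixed network's output therefore converges in probability to its output on the constant input $\mathbb E\xi$. That output does not depend on the graph.

*Part 3.* There are $\delta>0$ and an infinite $\delta$-separated subset of $\mathcal F$. Its nonempty subsets $\mathcal S$ give uncountably many transferable targets $\min\{\delta,d(\cdot,\mathcal S)\}$. Any two of them differ by $\delta$ at some point.

Network outputs are locally Lipschitz in the parameters, with a constant proportional to $1+\|u\|$, and $\mathbb E\|u\|$ is bounded on $\mathcal F$. So every approximable target is approximable by networks with rational parameters. There are countably many such networks. Each is within $\delta/3$, with probability above $1/2$ at every $G$, of at most one of our targets. Hence some target is not approximable. ∎
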